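# The Cost of Many Objectives in Pareto Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Designs are often judged by many criteria at once, and when evaluations are expensive one would like to know what each further criterion costs. We study this question in the model of Pareto Active Learning (Zuluaga et al., 2013): $N$ designs, $n$ objectives drawn independently from known Gaussian processes, and Gaussian noise of variance $\sigma^2$. We measure expected hypervolume error and require the prediction to be, on average, no larger than the Pareto set. We obtain three results. (1) The cost stops growing with the number of objectives. For all $n\ge N$ and small $\varepsilon$, error $\varepsilon$ takes $\Theta(\sigma^2N^3/\varepsilon^2)$ evaluations in the worst case over priors. (2) If the expected size of the Pareto set is at most $p$, the best coefficient in an information-gain bound valid for all such priors has order $r\sqrt{\log(eN/r)}$, where $r=\min\{n,p\}$ and $N$ exceeds a universal constant. (3) Neither Gaussianity nor independence can simply be dropped. With two designs and small $\varepsilon$, dropping the first multiplies the worst-case cost by $\Theta(\log n)$, dropping the second by $\Theta(n)$, and dropping both by $n^{2-o(1)}$.

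## 1. Introduction

A hardware design may be scored on area, on energy, and on its runtime for each program in a benchmark suite. One noisy evaluation returns all of these scores. To discard a design safely, however, we must know that it offers little advantage in all of them together. It seems that every added objective should call for more precise measurements. The problem addressed in this paper is how the number of evaluations actually depends on the number $n$ of objectives.

The question arises from the analysis of the *Pareto Active Learning* (PAL) algorithm by Zuluaga et al. (2013). Their Lemma 12 bounds the gap between the optimistic and pessimistic hypervolumes by $na^{n-1}w/(n-1)!$. Here $a$ bounds the objectives and $w$ is the longest diagonal of a confidence box. They go on to deduce a bound $e^aw$ with no explicit dependence on $n$.

This volume estimate fails for $n\ge3$. The cubes $[0,1]^n$ and $[0,1-w/\sqrt n]^n$ have upper corners at distance $w$, and their volumes differ by $\sqrt n\,w+O(w^2)$. Moreover, the diagonal $w$ itself grows with $n$ when the accuracy per objective is fixed.

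We show that a bound free of $n$ nevertheless holds, and that it needs only the accuracy per objective. It is attained by returning the Pareto set of one posterior draw. We then prove lower bounds that show how far guarantees of this kind can be improved.

### 1.1. Related Work

**Confidence-box methods.** PAL was followed by $\epsilon$-PAL (Zuluaga et al., 2016) and by extensions to continuous domains (Nika et al., 2020) and ordering cones (Korkmaz et al., 2024). Their information-gain bounds use a union bound over objectives and the joint information gain, which is linear in $n$ for independent objectives with a common kernel.

**Hypervolume regret.** Golovin & Zhang (2020) state a bound quadratic in $n$ for the hypervolume of the evaluated points. In a bandit model with additional probes, Shi (2026) obtains a term proportional to the product of $n$ and the size of the frontier. Both tasks differ from predicting the Pareto set. We know of no earlier matching bounds in $n$ for the hypervolume error of such a prediction.

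**Posterior sampling.** Pareto sets of posterior draws are an established tool (Renganathan & Carlson, 2023; Kone et al., 2024), and we claim only the analysis as new. Charging error to the entropy of the optimum follows Russo & Van Roy (2016). Elahi et al. (2026) give an information-theoretic analysis of cumulative regret with the Pareto set as target.

**Proof techniques.** The upper bounds use the Maurey–Pisier rotation (Pisier, 1986) and Gaussian isoperimetry (Borell, 1975), in a product form similar to that of Maurey (1991). The lower bounds adapt arguments for linear bandits (Rusmevichientong & Tsitsiklis, 2010), best-arm identification (Mannor & Tsitsiklis, 2004), and testing positivity (Juditsky & Nemirovski, 2002; Blanchard et al., 2018).

### 1.2. Main Contributions

For predictions that are on average no larger than the Pareto set, we provide:

- a hypervolume bound independent of $n$, for independent Gaussian processes with arbitrary means and kernels;
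- lower bounds for adaptive algorithms, which determine the best uniform coefficient in the information-gain bound for large $N$, and the worst-case cost of small error for $n\ge N$, both up to constants;
- a comparison, for two designs, of the cost with and without each of PAL's modeling assumptions.

## 2. Background and Problem Statement

We maximize $f=(f_1,\dots,f_n)$ over a design space $E$ of size $N\ge2$. The letters $c,C$ denote positive constants, universal unless stated otherwise, and $\asymp$ means equality up to such constants. We write $t_+=\max\{t,0\}$.

**Pareto-optimality.** Let $\preceq$ be the coordinatewise order. The Pareto set $P=P(f)$ contains one design for each maximal element of $f(E)$. All ties are broken by a fixed order on $E$.

**Gaussian processes.** Under a *GP prior*, $f_1,\dots,f_n$ are independent Gaussian vectors in $\mathbb R^E$. Their means and kernels are known. They may differ between objectives, and the kernels may be singular. Evaluating $x$ returns $f(x)$ plus fresh $\mathcal N(0,\sigma^2I_n)$ noise, with $\sigma>0$. Designs may be evaluated repeatedly.

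Let $\sigma_{t,i}^2(x)$ be the posterior variance of $f_i(x)$ after $t$ evaluations. After $T$ evaluations, put
$$
s_2^2=\max_x\sum_i\sigma^2_{T,i}(x),\qquad s_\infty^2=\max_{x,i}\sigma^2_{T,i}(x).
$$
The maximum information gain $\gamma_T$ is the largest mutual information between $f$ and the observations at a fixed sequence of $T$ designs.

**Prediction quality.** For a nonempty $S\subseteq E$, let $V_f(S)$ be the volume of
$$
\mathcal D_f(S)=\bigcup_{x\in S}\ \prod_{i=1}^n\,[0,\psi(f_i(x))].
$$
The hypervolume error is $\eta(S)=U_f(P)-U_f(S)$, in one of two senses.

- *Absolute error:* $\psi(t)=\min\{1,t_+\}$ and $U=V$. This is PAL's error, measured inside the unit cube.
- *Relative error:* $\psi(t)=e^t$ and $U=\log V$. Here the $f_i$ are logarithms of positive objectives. This error remains meaningful when the hypervolume is exponentially small in $n$.

**All our results hold in both senses.**

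**Problem statement.** An algorithm knows the prior, makes at most $T$ evaluations, and returns a nonempty $\hat P\subseteq E$. It may be adaptive and randomized. We abbreviate $\eta=\eta(\hat P)$.

As Zuluaga et al. observe, returning all of $E$ gives zero error, so some restriction is needed. We call an algorithm *proper* if $\mathbb E|\hat P|\le\mathbb E|P|$. All expectations include the prior. For a class of priors, $T^*(\varepsilon)$ is the least $T$ such that every prior in the class admits a proper algorithm with $\mathbb E\eta\le\varepsilon$.

For an integer $1\le p\le N$, which will bound $\mathbb E|P|$, we write
$$
r=\min\{n,p\},\qquad L=\log(eN/r),\qquad \Lambda=rL\le N.
$$

## 3. Algorithm

Algorithm 1 retains PAL's model and replaces its classification rules by a single random draw.

> **Algorithm 1** Prediction from a posterior draw.
>
> **Input:** design space $E$; prior; designs $x_1,\dots,x_T$
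>
> 1. Evaluate $x_1,\dots,x_T$.
> 2. Draw $\tilde f$ from the joint posterior of $f$ on $E$.
> 3. Return $\hat P=P(\tilde f)$.

**Sampling.** We use two rules. *Round robin* cycles through $E$. The *diagonal rule*, a version of PAL's rule, picks $x_t$ to maximize $\sum_i\sigma_{t-1,i}^2(x)$ over $E$. Neither depends on the observed values.

**Classification.** Unconditionally, $\tilde f$ has the same law as $f$. Hence Algorithm 1 is proper for every prior, and it does not need to know $p$.

## 4. Theoretical Analysis

Our main upper bound converts posterior uncertainty into hypervolume error.

**Theorem 1.** *For every GP prior with $\mathbb E|P|\le p$ and every fixed sequence of designs, Algorithm 1 satisfies*
$$
\mathbb E\eta\le 3\,s_2\sqrt{r\Lambda}\tag{1}
$$
*and*
$$
\mathbb E\eta\le 80\,s_\infty\sqrt{\Lambda\min\{n,\Lambda\}}\ \le\ 80\,s_\infty\,p\log(eN/p).\tag{2}
$$

The last expression does not involve $n$, even through a logarithm.

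The proof, given in Appendix A, has three parts. First, the axis-parallel lines through a point leave the dominated region through at most $\min\{n,|P|\}$ boxes. This limits how much the choice of a set can exploit random fluctuations (Lemma 8).

Second, a design is discarded only if it loses all $n$ comparisons with another design in $\tilde f$. These comparisons are independent, so this is unlikely unless its total advantage in $f$ is small (Lemma 9).

Third, the identity of the dominating design affects the hypervolume only to second order (Lemma 10). The main cost is therefore the entropy of $P$, and not that of the entire domination relation (Lemma 11).

### 4.1. Bounds from the Information Gain

Let $C_1=2\sigma^2+\max_{x,i}\sigma_{0,i}^2(x)$.

**Corollary 2.** *For every GP prior with $\mathbb E|P|\le p$, Algorithm 1 with the diagonal rule satisfies*
$$
\mathbb E\eta\le 3\,r\sqrt{\log(eN/r)}\ \sqrt{C_1\gamma_T/T}.\tag{3}
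$$
*If all objectives have the same kernel, with single-objective information gain $\gamma_T^{(1)}$, then also*
$$
\mathbb E\eta\le80\,p\log(eN/p)\sqrt{C_1\gamma_T^{(1)}/T}.
$$

For a fixed squared exponential kernel on $[0,1]^d$, we have $\gamma_T^{(1)}=O(\log^{d+1}T)$ (Srinivas et al., 2010). For given $N$ and $p$, one budget then serves any number of objectives.

The same prediction has a high-probability guarantee.

**Proposition 3.** *In the setting of Theorem 1, let $\delta\in(0,1)$ and $\varepsilon=6s_\infty\log(2N^2/\delta)$. With probability at least $1-\delta$:*

1. *every $x\in E$ has an $x'\in\hat P$ with $\sum_i(f_i(x)-f_i(x'))_+\le\varepsilon$;*
2. *no design exceeds a member of $\hat P$ by more than $\varepsilon$ in all objectives.*

The first property bounds the sum of the $n$ shortfalls, whereas the usual notion of $\varepsilon$-coverage bounds only the largest.

### 4.2. Lower Bounds

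**Theorem 4.** *Let $n\ge1$, $N\ge2$, $1\le p\le N$, and $\sigma>0$.*

*(a) Fix $\alpha\ge1$, and let $c,C$ depend on $\alpha$. If $N\ge C$ and $T\ge C(1+\sigma^2)r\Lambda^2$, there is a GP prior with $|P|\le p$ almost surely on which every algorithm with $\mathbb E|\hat P|\le\alpha\,\mathbb E|P|$ has*
$$
\mathbb E\eta\ge c\,\sigma\Lambda\sqrt{r/T}.
$$
*For this prior and any sequence of designs, the bounds (1) and (3) and the first bound in (2) are all at most $C\sigma\Lambda\sqrt{r/T}$.*

*(b) If $T\ge C\sigma^2N\Lambda^2$, there is a GP prior with diagonal kernels and $|P|\le\min\{p,N/2\}$ on which every algorithm with $\mathbb E|\hat P|\le N/2$ has*
$$
\mathbb E\eta\ge c\,\frac{\sigma r}{L}\sqrt{N/T}.
$$

By part (a), the coefficients in (1), (3) and the first bound of (2) are optimal, including their logarithms, among coefficients that depend only on $n,N,p$. In particular, no proper algorithm admits a coefficient that decays factorially in $n$. Particular kernels may of course allow better bounds.

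Part (b) applies even to algorithms that return half of the design space. Both parts are proved in Appendix B.

### 4.3. Explicit Bounds on the Sampling Cost

**Corollary 5.** *For the class of GP priors with $N$ designs, $n$ objectives and $\mathbb E|P|\le p$, and for $0<\varepsilon\le c\min\{1,\sigma\}/L^2$,*
$$
\frac{c}{L^2}\cdot\frac{\sigma^2Nr^2}{\varepsilon^2}\ \le\ T^*(\varepsilon)\ \le\ CL^2\cdot\frac{\sigma^2Nr^2}{\varepsilon^2}.
$$
*In particular, for the class of all GP priors with $n\ge N$, we have $L=1$ and $T^*(\varepsilon)\asymp\sigma^2N^3/\varepsilon^2$.*

Up to powers of $L$, the cost is thus quadratic in $n$ until $n$ reaches $p$, and constant in $n$ afterwards.

## 5. Role of the Modeling Assumptions

PAL assumes that the objectives are independent and Gaussian. The next result, proved in Appendix C, shows what each assumption contributes. The noise model is unchanged.

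**Theorem 6.** *Let $N=2$ and $n\ge2$, and let $\varepsilon$ be sufficiently small in terms of $n$ and $\sigma$. Up to universal constants, $\varepsilon^2T^*(\varepsilon)/\sigma^2$ is as follows.*

| Class of priors | Independent objectives | Any dependence |
|---|---|---|
| Jointly Gaussian | $1$ | $n$ |
| Any distribution | $\log n$ | between $n^2/\log^3n$ and $n^2$ |

*Algorithm 1 with round robin attains all four upper bounds.*

A guarantee that holds for every fixed $f$ also holds under every prior. The last entry therefore rules out a prior-free version of our bound that is independent of $n$.

## 6. Conclusions

In PAL's model, the worst-case cost of a proper prediction is governed by the smaller of the number of objectives and the expected size of the Pareto set. The independence of $n$ suggested by Zuluaga et al. is attainable, and its source is the independent Gaussian prior.

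Our upper bounds concern Algorithm 1, and we make no claim that PAL's own classification rules attain them. When $r$ is much smaller than $N$, Corollary 5 leaves a gap of order $\log^4(eN/r)$ in the sampling cost.

## A. Proofs of the Upper Bounds

In Lemmas 7–11 we condition on the data. Then $f$ and $\tilde f$ are independent draws from one Gaussian law with independent objectives and mean $\mu$. Let $\bar p$ be the conditional mean of $|P|$, and let $\bar r=\min\{n,\bar p\}$. We may assume $s_\infty>0$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

The function $\Lambda(t)=t\log(eN/t)$ is increasing and concave on $[1,N]$, and $\Lambda=\Lambda(r)$. For $A\subseteq E$, put $w_t(A)=e^{-t}(t/N)^{|A|}$. Then
$$
\sum_{A\subseteq E}w_t(A)\le1,\qquad \mathbb E\log\frac1{w_t(A)}\le\Lambda(t)\quad\text{for random $A$ with }\mathbb E|A|\le t.\tag{4}
$$

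Given $g:E\to\mathbb R^n$, $S\subseteq E$ and $y\in\mathbb R_+^n$, let $x_i(y,S)$ be the first maximizer of $g_i$ on
$$
\{x\in S:\ y_j\le\psi(g_j(x))\text{ for all }j\ne i\}.
$$
Terms involving $x_i(y,S)$ are zero when this set is empty. Integrating along coordinate $i$ gives
$$
V_g(S)=\int\psi\big(g_i(x_i(y,S))\big)\,dy_{-i}.\tag{5}
$$

**Lemma 7.** *For all $g,g'$ and nonempty $S$,*
$$
U_g(S)-U_{g'}(S)\le\sum_i\max_{x\in S}(g_i(x)-g'_i(x))_+ .
$$

*Proof.* By (5), raising one objective by $t\ge0$ adds at most $t$ to $V$ in the absolute case, and multiplies $V$ by $e^t$ in the relative case. Apply this to each objective and use monotonicity. □

**Lemma 8.** *With $\bar v=\min\{\bar rs_2^2,\,ns_\infty^2\}$, we have $\mathbb E\eta\le3\sqrt{\bar v\,\Lambda(\bar r)}$.*

*Proof.* Exchanging $f$ and $\tilde f$ in the term $U_f(P(\tilde f))$ gives $\mathbb E\eta=\mathbb E[U_f(P)-U_{\tilde f}(P)]$. For $0\le\theta\le\pi/2$, set
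$$
g=\mu+(f-\mu)\cos\theta+(\tilde f-\mu)\sin\theta,\qquad \xi=-\partial_\theta g.
$$
For each $\theta$, the field $\xi$ is centered, has the covariance of $f$, and is independent of $g$.

Define
$$
X(y,S)=\sum_i\chi_i\,\xi_i(x_i(y,S)).
$$
In the absolute case, $\chi_i$ is the indicator of $0<g_i(x_i(y,S))<1$, and we let $\rho_S$ be the uniform distribution on $[0,1]^n$. In the relative case, $\chi_i=1$, and we let $\rho_S$ be uniform on $\mathcal D_g(S)$.

The values $g_i(x)$ are analytic in $\theta$. Outside a finite set of $\theta$, their order relative to each other and to $0$ and $1$ is therefore locally constant. There, inclusion–exclusion makes $V_g(S)$ a fixed polynomial in the $\psi(g_i(x))$. Differentiating one objective at a time with (5) yields
$$
-\partial_\theta U_g(S)=\int X(y,S)\,\rho_S(dy).\tag{6}
$$

Let $A(y,S)$ be the set of those $x_i(y,S)$ that are defined. It has at most $\min\{n,|S|\}$ elements. If $A(y,S)=B$, then $x_i(y,S)=x_i(y,B)$ for all $i$, so $X(y,S)=X(y,B)$.

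Moreover, $\rho_S\le\rho_B$ on $\{y:A(y,S)=B\}$. This is trivial in the absolute case. In the relative case, any such $y\in\mathcal D_g(S)$ lies in the box of $x_1(y,S)\in B$, and $V_g(B)\le V_g(S)$.

Fix $\theta$. For given $g$, $y$ and $B$, the variable $X(y,B)$ is a centered Gaussian. Since the objectives are independent, its variance is at most $v(B)=\min\{|B|s_2^2,\,ns_\infty^2\}$. Now draw $y\sim\rho_P$, and put $A=A(y,P)$ and $X=X(y,P)$. For $t>0$,
$$
\mathbb E\big[w_{\bar r}(A)e^{tX-t^2v(A)/2}\big]
\le\sum_Bw_{\bar r}(B)\,\mathbb E\!\int e^{tX(y,B)-t^2v(B)/2}\rho_B(dy)\le1,
$$
where $B=\emptyset$ is omitted in the relative case.

Jensen's inequality and (4) give $t\,\mathbb EX\le\Lambda(\bar r)+t^2\bar v/2$. Optimizing $t$ gives $\mathbb EX\le\sqrt{2\bar v\Lambda(\bar r)}$. Finally, integrate (6) over $\theta$ and use $\pi/\sqrt2<3$. Fubini's theorem applies because $|X|\le\sum_i\|\xi_i\|_\infty$. □

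From now on, let $\lambda=1/(6s_\infty)$.

**Lemma 9.** *For each $i$, let $Z_i$ be a function of $f_i$ that is $2$-Lipschitz in the maximum norm. Then*
$$
\Pr(Z_i\le0\text{ for all }i)\cdot\mathbb E\exp\Big(\lambda\sum_i(Z_i)_+\Big)\le1.
$$

*Proof.* Both factors are products over $i$, so it suffices to treat a single $Z=Z_i$. Let $q=\Pr(Z\le0)$. The cases $q\in\{0,1\}$ are trivial, so write $q=\Phi(u)$.

Write $f_i=\mu_i+MG$ with $G$ standard normal. The rows of $M$ have norm at most $s_\infty$, so $Z$ is $2s_\infty$-Lipschitz in $G$. Gaussian isoperimetry states that the Euclidean $t$-neighborhood of a set of Gaussian measure $\Phi(u)$ has measure at least $\Phi(u+t)$. Hence
$$
\Pr(Z>t)\le1-\Phi\big(u+t/(2s_\infty)\big).
$$

Since $\Phi(u)(1-\Phi(u))\le e^{-u^2/2}/2$ for all $u$, the derivative of $\log(\Phi/(1-\Phi))$ is at least $\sqrt{2/\pi}>2/3$. It follows that $\Pr(Z>t)\le\frac{1-q}{q}e^{-2\lambda t}$, and so
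$$
\mathbb Ee^{\lambda Z_+}=1+\int_0^\infty\lambda e^{\lambda t}\Pr(Z>t)\,dt\le1+\frac{1-q}q=\frac1q.\qquad\square
$$

Write $W(x,x')=\sum_i(f_i(x)-f_i(x'))_+$ for the total advantage of $x$ over $x'$. The next lemma is deterministic.

**Lemma 10.** *Let $S\subseteq E$, and choose a nonempty $\mathcal C(x)\subseteq S$ for every $x\in E$. Put*
$$
Z_i=\max_{x\in E}\Big(f_i(x)-\max_{x'\in\mathcal C(x)}f_i(x')\Big),\qquad W=\max_{x\in E,\ x'\in\mathcal C(x)}W(x,x').
$$
*Then $\eta(S)\le\sum_i(Z_i)_++2W\sqrt{|P|}$.*

*Proof.* Let $g_i(x)=\min\{f_i(x),\max_{\mathcal C(x)}f_i\}$. By Lemma 7, $U_f(P)-U_g(P)\le\sum_i(Z_i)_+$. It remains to bound $U_g(P)-U_f(S)$.

Fix $x\in P$ and let $R=\mathcal D_g(\{x\})$. Draw $y$ uniformly from $[0,1]^n$ in the absolute case, and from $R$ in the relative case. Say that $x'$ *fails at $i$* if
$$
\psi(f_i(x'))<y_i\le\psi(g_i(x)).
$$
In both cases this has probability at most $(f_i(x)-f_i(x'))_+$.

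Let $x^{(i)}$ maximize $f_i$ on $\mathcal C(x)$. It never fails at $i$. If $y\in R\setminus\mathcal D_f(S)$, every member of $\mathcal C(x)$ fails somewhere. Thus $x^{(1)}$ fails at some $i$, and $x^{(i)}$ fails at some $j\ne i$. The coordinates of $y$ are independent, so
$$
\Pr\big(y\in R\setminus\mathcal D_f(S)\big)\le\sum_i\big(f_i(x)-f_i(x^{(1)})\big)_+\,W(x,x^{(i)})\le W^2.
$$

In the absolute case, summing over $x\in P$ gives
$$
V_g(P)-V_f(S)\le\min\{1,|P|W^2\}\le W\sqrt{|P|}.
$$
In the relative case, comparison with the box of $x^{(1)}$ gives $\operatorname{vol}R\le e^WV_f(S)$. Using $\log(1+t^2)\le t$ for $t\ge0$, we obtain
$$
U_g(P)-U_f(S)\le\log(1+e^W|P|W^2)\le W+W\sqrt{|P|}.\qquad\square
$$

**Lemma 11.** $\mathbb E\eta\le80\,s_\infty\Lambda(\bar p)$.

*Proof.* Define
$$
h(x,x')=-\log\Pr\big(f(x)\preceq f(x')\big),\qquad J(g)=\max\{h(x,x'):g(x)\preceq g(x')\}.
$$
The variable $J(f)$ is almost surely finite and takes at most $N^2$ values. Let $\Theta(g)=(P(g),J(g))$. By (4) and Gibbs' inequality, the entropy of $\Theta(f)$ is at most $\Lambda(\bar p)+2\log N\le3\Lambda(\bar p)$.

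For each value $(S,l)$ of positive probability, take
$$
\mathcal C(x)=\{x'\in S:h(x,x')\le l\}.
$$
On the event $\Theta(f)=(S,l)$, every $x$ is weakly dominated by a member of $\mathcal C(x)$. Hence these sets are nonempty, and on that event $Z_i\le0$ for all $i$. For this fixed $(S,l)$, Lemma 9 and Jensen's inequality give
$$
\lambda\,\mathbb E\sum_i(Z_i)_+\le-\log\Pr\big(\Theta(f)=(S,l)\big).
$$
Now take $(S,l)=\Theta(\tilde f)$, which is an independent copy of $\Theta(f)$. Averaging gives $\lambda\,\mathbb E\sum_i(Z_i)_+\le3\Lambda(\bar p)$.

For the same choice of sets, $\lambda W\le J(\tilde f)+J'$, where
$$
J'=\max_{h(x,x')<\infty}\big(\lambda W(x,x')-h(x,x')\big)\ge0.
$$
A union bound gives $\Pr(J(\tilde f)>t)\le N^2e^{-t}$. Lemma 9 gives $\mathbb Ee^{\lambda W(x,x')}\le e^{h(x,x')}$, so $J'$ satisfies the same tail bound. Each variable is thus stochastically dominated by $2\log N$ plus a standard exponential. Consequently $(\mathbb E\lambda^2W^2)^{1/2}\le4\log(eN)$.

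By Lemma 10 and Cauchy–Schwarz,
$$
\lambda\,\mathbb E\eta\le3\Lambda(\bar p)+8\sqrt{\bar p}\,\log(eN)\le13\Lambda(\bar p).
$$
The last step uses $\log(eN)\le(1+\log\bar p)\log(eN/\bar p)$ and $1+\log\bar p\le\frac54\sqrt{\bar p}$. □

*Proof of Theorem 1.* Average Lemmas 8 and 11 over the data, using Cauchy–Schwarz and concavity. This gives (1), together with
$$
\mathbb E\eta\le3s_\infty\sqrt{n\Lambda}\qquad\text{and}\qquad\mathbb E\eta\le80s_\infty\Lambda(p).
$$
If $n\le\Lambda$, the former implies (2). If $n>\Lambda$, then $r=p$ and the latter implies (2). □

*Proof of Corollary 2.* Posterior variances decrease with $t$, and $\log(1+u)\ge2u/(2+u)$ for $u\ge0$. As in Srinivas et al. (2010), the diagonal rule and the chain rule for information give
$$
Ts_2^2\le\sum_{t,i}\sigma_{t-1,i}^2(x_t)\le\frac{C_1}2\sum_{t,i}\log\big(1+\sigma^{-2}\sigma^2_{t-1,i}(x_t)\big)\le C_1\gamma_T.
$$
For a common kernel, $s_2^2=ns_\infty^2$ and $\gamma_T=n\gamma_T^{(1)}$. Apply Theorem 1. □

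*Proof of Proposition 3.* Condition on the data and fix a pair $x,x'$. By independence of $f$ and $\tilde f$, Lemma 9 and Markov's inequality,
$$
\Pr\big(\tilde f(x)\preceq\tilde f(x'),\ W(x,x')>\varepsilon\big)\le e^{-\lambda\varepsilon}=\delta/(2N^2).
$$
If none of these events occurs, property 1 holds.

Next let $F=\max_i(f_i(x)-f_i(x'))$, and define $\tilde F$ likewise. If $x\in\hat P$, then $\tilde F\ge0$. The difference $\tilde F-F$ is a centered $2\sqrt2s_\infty$-Lipschitz function of a standard normal vector. Gaussian concentration gives
$$
\Pr(x\in\hat P,\ F<-\varepsilon)\le e^{-\varepsilon^2/(16s_\infty^2)}\le\delta/(2N^2).
$$
A union bound over pairs completes the proof. □

## B. Proofs of the Lower Bounds

All our constructions place the designs near the upper corner of the unit cube. There, the errors in different objectives add up.

**Lemma 12.** *Let $1\le m\le n$ and $\beta=1-1/(4m)$. Suppose $f_i=\beta+\xi_i$ for $i\le m$, and $f_i\equiv1$ otherwise. For nonempty $S$, put $a_i=\max_E|\xi_i|$ and $\Delta_i=\max_E\xi_i-\max_S\xi_i$. Then*
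$$
\eta(S)\ge\tfrac12\sum_{i\le m}\Delta_i-4m\sum_{i\le m}a_i^2.
$$

*Proof.* The constant objectives do not affect $\eta$, so we ignore them. Let $a=\sum a_i$. If $a>1/4$, then $\frac12\sum\Delta_i\le a\le4a^2\le4m\sum a_i^2$, and the claim is trivial.

Otherwise, for each $i$ consider the slab
$$
\psi(\max\nolimits_Sf_i)<y_i\le\psi(\max\nolimits_Ef_i),\qquad 0\le y_j\le\psi(\beta-a_j)\quad(j\ne i).
$$
These slabs are disjoint and lie in $\mathcal D_f(P)\setminus\mathcal D_f(S)$.

In the absolute case, slab $i$ has cross-section at least $1-\frac14-a\ge\frac12$. Its thickness is at least $\Delta_i-(a_i-\frac1{4m})_+\ge\Delta_i-ma_i^2$.

In the relative case, its volume is at least $\Delta_ie^{m\beta-a}$, while $V_f(P)\le e^{m\beta+a}$. Hence $\eta(S)\ge1-V_f(S)/V_f(P)\ge e^{-1/2}\sum\Delta_i$. □

*Proof of Theorem 4(a).* Constants may depend on $\alpha$. Let $b_0=\lceil32\log(1+\alpha)\rceil$ and assume $N\ge2^{b_0}$. Set
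$$
q=\min\{r,\lfloor N2^{-b_0}\rfloor\},\qquad B=\lfloor\log_2(N/q)\rfloor,
$$
$$
\ell=\min\{\lfloor n/q\rfloor,\lfloor B/b_0\rfloor\},\qquad b=\lfloor B/\ell\rfloor,\qquad m=q\ell.
$$
Then $\ell\ge1$, $b\ge b_0$, $m\le n$ and $q2^{b\ell}\le N$. Also,
$$
q\asymp r,\qquad mb\asymp\Lambda,\qquad m\asymp\min\{n,\Lambda\}.\tag{7}
$$

*The prior.* Take disjoint groups $E_1,\dots,E_q\subseteq E$, each identified with $(\{\pm b^{-1/2}\}^b)^\ell$. Write $x^{l}$ for the $l$-th block of a design. Index the first $m$ objectives by $i=(j,l)$, with $j\le q$ and $l\le\ell$. In Lemma 12, let $\xi_i(x)=\langle\theta_i,x^l\rangle$ on $E_j$ and $\xi_i=0$ elsewhere. The vectors $\theta_i\sim\mathcal N(0,\tau^2I_b)$ are independent, with
$$
\tau=\tfrac{\sigma}4\sqrt{qb/T}.
$$
In each group, the design that matches the signs of its $\ell$ vectors dominates the rest. These $q$ designs form $P$ almost surely. Moreover, $a_i=\max_E\xi_i=\|\theta_i\|_1/\sqrt b$, so
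$$
\mathbb Ea_i=\tau\sqrt{2b/\pi},\qquad \mathbb Ea_i^2\le\tau^2b.
$$

*The error.* Let $T_j$ count the evaluations in $E_j$. Given the history, including the algorithm's randomness, $\theta_i$ is Gaussian with mean $\hat\theta_i$ and covariance $\Sigma_i=(\tau^{-2}I+\sigma^{-2}G_i)^{-1}$. Here $G_i$ is positive semidefinite with trace $T_j$. Therefore
$$
\mathbb E\|\hat\theta_i\|_2^2=\mathbb E\operatorname{tr}(\tau^2I-\Sigma_i)\le\tau^4\sigma^{-2}\,\mathbb ET_j.
$$
The standard bound on the expected maximum of Gaussians gives
$$
\mathbb E\big[\max\nolimits_{\hat P}\xi_i\mid\text{history}\big]\le\|\hat\theta_i\|_2+\tau\sqrt{2\log(1+|\hat P\cap E_j|)}.
$$
Averaging over $i$ and using concavity,
$$
\frac1m\sum_i\mathbb E\max\nolimits_{\hat P}\xi_i\le\frac{\tau^2}\sigma\sqrt{T/q}+\tau\sqrt{2\log(1+\alpha)}\le\frac{\tau\sqrt b}2.
$$
Put $z=m\tau\sqrt b\asymp\sigma\Lambda\sqrt{r/T}$. Since $\sqrt{2/\pi}-\frac12>\frac14$, Lemma 12 gives $\mathbb E\eta\ge z/8-4z^2$. The assumption on $T$ ensures $z\le1/64$, so $\mathbb E\eta\ge z/16$.

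*The upper bounds.* The prior variances give $s_\infty\le\tau$, $s_2\le\tau\sqrt\ell$ and $\gamma_T\le T\ell\tau^2/(2\sigma^2)$. The assumption on $T$ gives $\tau\le\sigma$, so $C_1\le3\sigma^2$. By (7),
$$
\tau\sqrt\ell\,\sqrt{r\Lambda}\asymp\tau\sqrt{\Lambda\min\{n,\Lambda\}}\asymp z.
$$
Hence all three bounds are at most $Cz$. □

*Proof of Theorem 4(b).* Let $m=\min\{r,\lfloor N/2\rfloor\}$. Partition $E$ into nonempty groups $E_1,\dots,E_m$ of size at most $k=\lceil N/m\rceil\ge2$. Define $u$ by $1-\Phi(u)=1/(8k)$. Then $u\ge1$, $u^2\asymp L$ and $m\asymp r$.

*The prior.* Let $(G_x)_{x\in E}$ be independent standard normals. In Lemma 12, take $\xi_j(x)=\tau(G_x-u)$ on $E_j$ and $\xi_j=0$ elsewhere, with
$$
\tau=\frac{\sigma}{20u}\sqrt{N/T}.
$$
Each group is dominated by its best design, so $|P|\le m$.

*Change of measure.* Let $I=[u+1/u,\,u+2/u]$. Then
$$
\Pr(G_x\in I)\ge e^{-4}\varphi(u)/u\ge e^{-4}/(8k).
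$$
Let $F_x$ be the event that $x\notin\hat P$ and that $G_{x'}\le u$ for every other $x'$ in the group of $x$. Consider the joint law of the history and $(G_{x'})_{x'\ne x}$. Denote it by $Q_x$ when conditioned on $G_x\in I$, and by $Q_x'$ when conditioned on $|G_x|\le u$. The latter condition has probability at least $7/8$, so a union bound gives
$$
Q'_x(F_x)\ge\Pr(x\notin\hat P)-\tfrac14.
$$

Let $T_x$ count the evaluations of $x$. The values of $G_x$ under the two conditions differ by at most $4u$. Convexity and the chain rule for relative entropy give
$$
\mathrm{KL}(Q_x'\,\|\,Q_x)\le\frac87\,\mathbb ET_x\,\frac{(4u\tau)^2}{2\sigma^2}\le\frac{N\,\mathbb ET_x}{40\,T}.
$$
By Pinsker's inequality and concavity, the average of $Q_x(F_x)$ over $x\in E$ is at least $\frac12-\frac14-\frac1{\sqrt{80}}\ge\frac18$.

*The error.* For $x\in E_j$, the events $F_x\cap\{G_x\in I\}$ are disjoint, and each forces $\Delta_j\ge\tau/u$. Hence
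$$
\mathbb E\sum_j\Delta_j\ge\frac\tau u\cdot\frac{e^{-4}}{8k}\cdot\frac N8\ge c\,\frac{\sigma r}L\sqrt{N/T}.
$$
Since $\mathbb E\max_{x\in E_j}G_x^2\le C\log(ek)$, we have $\mathbb Ea_j^2\le C\tau^2u^2$. The expected remainder in Lemma 12 is thus at most $Cr^2\sigma^2N/T$. This is at most half of the main term when $T\ge C\sigma^2N\Lambda^2$. □

*Proof of Corollary 5.* Evaluating every design $t$ times gives $s_\infty^2\le\sigma^2/t$. By (2), $t=\lceil(80\sigma\Lambda/\varepsilon)^2\rceil$ suffices.

Conversely, every proper algorithm meets the size condition of Theorem 4(b) on the prior constructed there. Apply that result with $T=\lfloor c'\sigma^2Nr^2/(L\varepsilon)^2\rfloor$, where $c'$ is small enough that the error exceeds $\varepsilon$. The assumed range of $\varepsilon$ ensures $T\ge C\sigma^2N\Lambda^2$. □

## C. Proof of Theorem 6

The independent Gaussian entry is Corollary 5. We treat the other three.

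**Upper bounds.** Evaluate each design $\lfloor T/2\rfloor$ times. Fix an ordering $(x,x')$ of the two designs, let $D=f(x)-f(x')$, and define $\tilde D$ likewise. The difference of the empirical means is $Y=D+\omega G$, where $G$ is standard normal and $\omega\asymp\sigma/\sqrt T$. The pair $(\tilde D,Y)$ has the same law as $(D,Y)$.

If $x$ is discarded, then $\tilde D\preceq0$, and Lemma 7 gives $\eta\le\|D_+\|_1$. It therefore suffices to bound, for both orderings,
$$
\mathcal R=\mathbb E\big[\|D_+\|_1\,\mathbf 1\{\tilde D\preceq0\}\big].
$$

*Any prior.* We have $\mathcal R\le\mathbb E\|D-\tilde D\|_1\le2n\omega$.

*Jointly Gaussian priors.* The posterior covariance of $D$ is deterministic. It is at most $\omega^2I$, the error covariance of the estimator $Y$. The map $D\mapsto\|D_+\|_1$ is $\sqrt n$-Lipschitz, so the Gaussian Poincaré inequality bounds its posterior variance by $n\omega^2$. Hence
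$$
\mathcal R\le\mathbb E\big|\|D_+\|_1-\|\tilde D_+\|_1\big|\le\omega\sqrt{2n}.
$$

*Independent objectives.* The posterior is a product over objectives. Put $\pi_i=\Pr(D_i>0\mid\text{data})$ and $t=2\omega\sqrt{2\log n}$. If $\tilde D_i\le0$, then $(D_i)_+\le t\,\mathbf 1\{D_i>0\}+(|D_i-\tilde D_i|-t)_+$. Thus
$$
\mathcal R\le t\,\mathbb E\Big[\sum_i\pi_i\prod_j(1-\pi_j)\Big]+2n\omega\,\mathbb E\big(|G_1|-\sqrt{2\log n}\big)_+\le t/e+C\omega.
$$

Solving each bound for $T$ gives the stated upper bounds.

**Lower bounds.** Use Lemma 12 with $m=n$, setting $\xi(x')=0$ and $\xi(x)=D$. Fix $D_1=-z$, where $z>0$ is chosen below, and let the other $k=n-1$ coordinates be random. Evaluations of $x'$ carry no information. Any algorithm can be simulated from $T$ evaluations of $x$, for which $Y=D+\omega G$ is sufficient, now with $\omega=\sigma/\sqrt T$.

Each prior below has $\Pr(D\preceq0)\ge\frac12$. For a proper algorithm, the event $A=\{|\hat P|=1\}$ therefore has probability at least $\frac12$. Let $H=\{\|D_+\|_1\ge z\}$. On $A\cap H$ we have $\sum\Delta_i\ge z$, whichever design is returned.

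In each construction $D$ scales with $\omega$. For fixed $n$, the expected remainder in Lemma 12 is then $O(\omega^2)$, which is negligible for large $T$. It suffices to show $\Pr(A\cap H)\ge c$.

*Jointly Gaussian priors.* Let $D_2=\dots=D_n=\theta\sim\mathcal N(0,\omega^2/(100k))$ and $z=\omega\sqrt k/10$. Then $\Pr(H)=1-\Phi(1)>0.15$. The mutual information between $\theta$ and $Y$ is at most $1/200$. Pinsker's inequality gives
$$
\Pr(A\cap H)\ge\Pr(A)\Pr(H)-0.05\ge0.025.
$$

*Independent objectives.* For $i\ge2$, independently let $D_i=z$ with probability $1/(2k)$, and $D_i=0$ otherwise. Take $z^2=\omega^2\log(1+k/100)\asymp\omega^2\log n$. Then $\Pr(H)\ge1-e^{-1/2}>1/3$.

Let $Q$ be the law conditioned on the complement of $H$. The $\chi^2$-divergence of the law of $Y$ from its law under $Q$ is
$$
\Big(1+\frac{e^{z^2/\omega^2}-1}{4k^2}\Big)^k-1\le e^{1/400}-1.
$$
Their total variation distance is therefore below $0.05$, and
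$$
\Pr(A\cap H)=\Pr(A)-(1-\Pr(H))\,Q(A)\ge\Pr(A)\Pr(H)-0.05>0.1.
$$

*Any prior.* The preceding cases cover bounded $n$, so assume $k\ge16$. We use the following moment-matching result of Juditsky & Nemirovski (2002), as stated by Blanchard et al. (2018, eq. (6.5)).

> For every integer $M\ge1$ and every $b>0$, there are probability measures $\nu_0$ on $[-b,0]$ and $\nu_1$ on $[-b,0]\cup\{b/(4M^2)\}$ whose first $M$ moments agree and for which $\nu_1(\{b/(4M^2)\})\ge\frac12$.

Take $M=\lceil\log_2(8n)\rceil$ and $b^2=M/(4e)$. The Hermite polynomials satisfy $\varphi(y-t)=\varphi(y)\sum_j\mathrm{He}_j(y)t^j/j!$ and $\int|\mathrm{He}_j|\varphi\le\sqrt{j!}$. Hence
$$
\mathrm{TV}(\nu_0*\varphi,\ \nu_1*\varphi)\le\sum_{j>M}\frac{b^j}{\sqrt{j!}}\le2^{-M}\le\frac1{8n}.
$$

Draw $(D_2,\dots,D_n)/\omega$ from the equal mixture of $\nu_0^{\otimes k}$ and $\nu_1^{\otimes k}$. The laws of $Y$ under the two components are within total variation distance $1/8$. Thus $A$ has probability at least $3/8$ under the second component.

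Under that component, Chebyshev's inequality shows that at least $k/4$ coordinates are positive with probability at least $3/4$. With
$$
z=\frac{\omega kb}{16M^2}\asymp\frac{\omega n}{\log^{3/2}n},
$$
we obtain $\Pr(A\cap H)\ge\frac12(\frac38-\frac14)=\frac1{16}$.

In all three cases, $\mathbb E\eta\ge cz$ for sufficiently large $T$. Solving for $T$ gives the stated lower bounds. □
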